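\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Optimal Worst-Case Rate of Type Discretization in Bayesian Games with Finite Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$-player general-sum Bayesian games with finite actions whose prior has a density with respect to a product measure. Suppose that types lie in $[0,1]^d$ and that the density-weighted utilities are $\alpha$-H\"older, and put $s=\alpha/d$. Stratified sampling of $n$ types per player gives a finite game all of whose equilibria lift to ex ante $\varepsilon$-Bayesian Nash Equilibria (BNE) of the original game, with $\E\varepsilon=O(n^{-s-1/(4s+2)})$. For Lipschitz games with scalar types the rate is $n^{-7/6}$, whereas grids give $n^{-1}$. In the worst case over utilities and priors, no scheme that inspects $n$ types of the opponent has a better rate, and no deterministic one improves on $n^{-s}$. If the weighted utilities are only bounded and measurable, the rate is $n^{-1/2}$, and on compact metric type spaces, almost surely, every weak limit point of the finite equilibria is an exact BNE.
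\end{abstract}

\section{Introduction}
In Bayesian games \cite{harsanyi} that model auctions, networks, or security, private information is usually continuous, while general-purpose solvers require finitely many types. The common remedy is to keep $n$ types per player. Huang and Zhu \cite{hz} justify this for two players with finite actions, types in $[0,1]$, and continuous utilities and prior density: the equilibria computed on equispaced grids have a subsequence that converges weakly to a BNE. Their theorem gives no error bound at any finite level. Later bounds are linear in the mesh width. See \cite[Lemma 4]{zch} and \cite[Theorem 5]{zcq} for classes of Lipschitz games with scalar types, and \cite{bfo} for single-object auctions. These three works allow continuous actions, which we do not. For $\alpha$-H\"older games on $[0,1]^d$, a mesh estimate gives the error $n^{-\alpha/d}$. Independent sampling gives errors of order roughly $n^{-1/2}$ in first-price auctions \cite{fulin} and has also been analyzed for network games \cite{po}.

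In this paper, we improve on both rates for H\"older games and determine the optimal worst-case exponent. We measure the regularity of the density-weighted utilities by an order $s\geq0$, which is $\alpha/d$ in the H\"older case and $0$ in the bounded measurable case. The exponent is
\begin{equation}\label{eq:gamma}
\gamma(s):=s+\frac1{4s+2}=\frac12+\frac{2s^2}{2s+1},
\end{equation}
and it exceeds both $s$ and $1/2$ whenever $s>0$. Theorem \ref{thm:main} shows that stratified discretization attains the expected error $O(n^{-\gamma(s)})$ for all equilibria of the finite game at once. It needs no uniqueness, monotonicity, or independence of types. It also gives the weak convergence conclusion of \cite{hz} without continuity. Existence of a BNE in this generality is already known \cite{mw,balder}. Theorem \ref{thm:lower} gives a matching lower bound for every adaptive randomized scheme that inspects $n$ types of the opponent, even in zero-sum games with two actions per player. It also shows that deterministic schemes, including grids, cannot beat $n^{-s}$.

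Throughout, the error is the ex ante gain from deviating, and not the distance to an exact BNE. Our lower bound for games of order $s$ holds with the uniform prior. For the smaller class of H\"older games, it uses a continuous positive density that depends on $n$, and we leave open the best exponent for H\"older games with the uniform prior.

Several tools come from other fields. Stratified sampling estimates a single H\"older integral with the optimal error $n^{-s-1/2}$ \cite{bakhvalov,haber}, and randomization also helps for integral equations \cite{hm} and dynamic programs \cite{rust}. An equilibrium is selected after the sample is drawn, so we need an estimate that is uniform over a family of integrals. We express it as a distance between convex sets, as in the random approximation of zonoids \cite{blm}, where stratification was used in \cite{bl}. The lower bound combines Bakhvalov's random-sign argument with an embedding of Kashin's type \cite{kashin}. The algorithm uses Blackwell's approachability rule \cite{blackwell}. The sampling estimate for $s=0$ is a routine use of a contraction inequality. Our main contributions are the exponent for $s>0$, the lifting that attains it, and the matching lower bound.

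\section{Bayesian Games with General Type Spaces}
Write $[k]:=\{1,\dots,k\}$. In the game $\Gamma$, each player $i\in[N]$ has a finite action set $A_i$ and a standard Borel type space $\Theta_i$ with a reference probability measure $\mu_i$. The common prior has a density $b$ with respect to $\mu:=\mu_1\otimes\dots\otimes\mu_N$. For independent types, one may take $\mu_i$ to be the marginals and $b=1$. At the action profile $a\in A:=\prod_iA_i$, player $l$ receives the measurable utility $\bar u_l^a(\theta)$. As in \cite{hz}, we work with the weighted utilities $u_l^a:=b\,\bar u_l^a$, which we always assume to be bounded.

Let $\Sigma_i$ be the set of behavioral strategies, i.e., measurable maps $\sigma_i:\Theta_i\to\Delta A_i$. The expected utility of player $l$ at $\sigma\in\Sigma:=\prod_i\Sigma_i$ is
\[
U_l(\sigma):=\sum_{a\in A}\int u_l^a(\theta)\prod_{j}\sigma_j(a_j|\theta_j)\,d\mu(\theta).
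\]

\begin{definition}[$\varepsilon$-BNE]
The regret of $\sigma$ is $R(\sigma):=\max_i\sup_{\tau_i\in\Sigma_i}[U_i(\tau_i,\sigma_{-i})-U_i(\sigma)]$. We call $\sigma$ an $\varepsilon$-BNE if $R(\sigma)\leq\varepsilon$, and a BNE if $R(\sigma)=0$.
\end{definition}

As usual, $R(\sigma)=0$ means that almost every type of every player plays a best response.

\begin{definition}[Order of a Game]\label{def:order}
The game $\Gamma$ has order $s\geq0$ with constant $\Lambda$ if $|u_l^a|\leq\Lambda$ for all $l,a$ and the following holds. For each player $i$ and each integer $k\geq1$, there is a measurable partition $\mathcal P_i^k$ of $\Theta_i$ into at most $k$ cells such that
\[
|u_l^a(\theta_i,\theta_{-i})-u_l^a(\theta_i',\theta_{-i})|\leq2\Lambda k^{-s}
\]
for all $l,a,\theta_{-i}$, whenever $\theta_i$ and $\theta_i'$ lie in the same cell.
\end{definition}

Every game with bounded weighted utilities has order $0$, with arbitrary partitions. This covers all games in \cite{hz}. Next, let $\Theta_i=[0,1]^d$ and $0<\alpha\leq1$, and suppose that $|u_l^a|\leq\Lambda$ and $|u_l^a(\theta)-u_l^a(\theta')|\leq\Lambda\|\theta-\theta'\|_\infty^\alpha$. The partition into $\lfloor k^{1/d}\rfloor^d$ congruent cubes has mesh at most $2k^{-1/d}$. Hence the game has order $\alpha/d$ with constant $\Lambda$, whatever the measures $\mu_i$ are.

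\subsection{Reformulation in Hilbert Space}\label{sec:hilbert}
Fix, for each player $i$, nodes $\theta_i^1,\dots,\theta_i^{n_i}\in\Theta_i$ and positive weights $\pi_i^1,\dots,\pi_i^{n_i}$ that sum to one. They define a finite game $\hat\Gamma$. Its types $t_i\in[n_i]$ are independent with probabilities $\pi_i^{t_i}$, and its utilities are $u_l^a(\theta_1^{t_1},\dots,\theta_N^{t_N})$. Let $\hat\Sigma_i$ be the set of behavioral strategies of player $i$ in $\hat\Gamma$.

We will let some players use strategies of $\Gamma$ while the others use strategies of $\hat\Gamma$. Let $\Omega_i$ be the disjoint union of $\Theta_i$ and $[n_i]$, and let $\lambda_i$ be the measure equal to $\mu_i$ on the first part and to $\pi_i$ on the second. Define $\iota_i:\Omega_i\to\Theta_i$ by $\iota_i(\theta_i)=\theta_i$ and $\iota_i(t)=\theta_i^t$. Extend each $\tau_i\in\Sigma_i\cup\hat\Sigma_i$ by zero to all of $\Omega_i$, and set
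\[
U_l(\tau):=\sum_{a\in A}\int u_l^a(\iota(\omega))\prod_j\tau_j(a_j|\omega_j)\,d\lambda_1(\omega_1)\cdots d\lambda_N(\omega_N).
\]
This formula extends the expected utilities of both games.

Let $H_i:=L^2([N]\times A_{-i}\times\Omega_{-i})$, with counting measure on the first two factors and $\bigotimes_{j\neq i}\lambda_j$ on the third. This Hilbert space is separable. Define $\Phi_i(\theta_i,a_i)\in H_i$ and $m_i(\tau_i)\in H_i$ by
\begin{align*}
\Phi_i(\theta_i,a_i)(l,a_{-i},\omega_{-i})&:=u_l^{a}(\theta_i,\iota_{-i}(\omega_{-i})),\\
m_i(\tau_i)&:=\sum_{a_i}\int\Phi_i(\iota_i(\omega_i),a_i)\,\tau_i(a_i|\omega_i)\,d\lambda_i(\omega_i).
\end{align*}
Given $l$ and strategies $\tau_j\in\Sigma_j\cup\hat\Sigma_j$ for $j\neq i$, put $w(l',a_{-i},\omega_{-i}):=\mathbf 1_{\{l'=l\}}\prod_{j\neq i}\tau_j(a_j|\omega_j)$. Since $\sum_{a_j}\int\tau_j(a_j|\omega_j)^2d\lambda_j\leq1$, Fubini's theorem gives
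\begin{equation}\label{eq:dual}
U_l(\tau_i,\tau_{-i})=\langle w,m_i(\tau_i)\rangle,\qquad\|w\|\leq1.
\end{equation}

The sets $Z_i:=m_i(\Sigma_i)$ and $\hat Z_i:=m_i(\hat\Sigma_i)$ are convex and weakly compact, being continuous linear images of closed bounded convex subsets of Hilbert spaces. Let $D_i$ be their Hausdorff distance and $D:=\sum_iD_i$. The Hausdorff distance is the largest difference between the support functions on the unit ball, so
\begin{equation}\label{eq:Di}
D_i=\sup_{\|w\|\leq1}\Big|\sum_t\pi_i^t\max_{a_i}\langle w,\Phi_i(\theta_i^t,a_i)\rangle-\int\max_{a_i}\langle w,\Phi_i(\theta_i,a_i)\rangle\,d\mu_i\Big|.
\end{equation}

Let $P_i$ be the orthogonal projection of $H_i$ that multiplies by the indicator of $\{\omega_j\in[n_j]\text{ for all }j\neq i\}$. Its range is finite-dimensional.

\begin{definition}[Lift]
A lift of $\hat\sigma_i\in\hat\Sigma_i$ is a strategy $\sigma_i\in\Sigma_i$ that minimizes $\|P_i(m_i(\sigma_i)-m_i(\hat\sigma_i))\|$. A profile is lifted player by player.
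\end{definition}

Lifts exist because $P_iZ_i$ is compact, and the minimum is at most $D_i$. Finding one is a convex problem for a single player, in which the opponents' types appear only through their nodes.

\begin{lemma}[Transfer of Equilibria]\label{lem:transfer}
(a) Let $\hat\sigma$ be a BNE of $\hat\Gamma$, let $\sigma\in\Sigma$, and put $e_i:=\|P_i(m_i(\sigma_i)-m_i(\hat\sigma_i))\|$ and $e:=\sum_ie_i$. Then, for all $l$,
\[
|U_l(\sigma)-U_l(\hat\sigma)|\leq e+2(N-1)D,\qquad R(\sigma)\leq2e+(4N-3)D.
\]
If $\sigma$ is a lift of $\hat\sigma$, both bounds are at most $4ND$.

(b) For every BNE $\sigma$ of $\Gamma$, there is a $2D$-BNE $\hat\sigma$ of $\hat\Gamma$ with $|U_l(\sigma)-U_l(\hat\sigma)|\leq D$ for all $l$.
\end{lemma}
\begin{proof}
Each strategy of player $j$ in either game has a \emph{counterpart} in the other game whose image under $m_j$ is within $D_j$ of its own. By \eqref{eq:dual}, passing to the counterpart changes every $U_l$ by at most $D_j$, whatever the other players use.

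(a) If $\tau_j\in\hat\Sigma_j$ for all $j\neq i$, the vector $w$ in \eqref{eq:dual} satisfies $P_iw=w$. Exchanging $\sigma_i$ and $\hat\sigma_i$ then changes $U_l$ by at most $e_i$. For general $\tau_{-i}$, we replace each $\tau_j\in\Sigma_j$ by its counterpart, make the exchange, and undo the replacements. This gives
\[
|U_l(\sigma_i,\tau_{-i})-U_l(\hat\sigma_i,\tau_{-i})|\leq e_i+2\sum_{j\neq i}D_j.
\]
The right-hand sides sum over $i$ to $e':=e+2(N-1)D$, which proves the first bound. For a deviation $\tau_i\in\Sigma_i$ with counterpart $\hat\tau_i$,
\[
U_i(\tau_i,\sigma_{-i})\leq U_i(\hat\tau_i,\hat\sigma_{-i})+e'+D\leq U_i(\hat\sigma)+e'+D\leq U_i(\sigma)+2e'+D.
\]
This proves the second bound. For a lift, $e\leq D$.

(b) Let each $\hat\sigma_j$ be a counterpart of $\sigma_j$, so that the utilities differ by at most $D$. For $\hat\tau_i\in\hat\Sigma_i$ with counterpart $\tau_i$, we have $U_i(\hat\tau_i,\hat\sigma_{-i})\leq U_i(\tau_i,\sigma_{-i})+D\leq U_i(\sigma)+D\leq U_i(\hat\sigma)+2D$.
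\end{proof}

\section{Uniform Error of Stratified Sampling}\label{sec:sampling}
By Lemma \ref{lem:transfer}, it remains to choose nodes that make \eqref{eq:Di} small. In this section we drop the player index. Thus $(\Theta,\mu)$ is a probability space, $A$ is a finite set, and $\mathcal P^k$ is a measurable partition of $\Theta$ into at most $k$ cells.

\begin{definition}[Stratified Sample]
Let $n\geq2$. For each $Q\in\mathcal P^{\lfloor n/2\rfloor}$ with $\mu(Q)>0$, draw $n_Q:=\lceil n\mu(Q)/2\rceil$ nodes from $\mu(\cdot|Q)$ and give each the weight $\mu(Q)/n_Q$. All draws are independent. The resulting list $(\theta^t,\pi^t)_t$ is the level-$n$ stratified sample.
\end{definition}

There are at most $n/2+\lfloor n/2\rfloor\leq n$ nodes. The weights are deterministic, and for bounded measurable $f$,
\begin{equation}\label{eq:weights}
\sum_t\pi^t=1,\qquad\pi^t\leq\frac2n,\qquad\E\sum_t\pi^tf(\theta^t)=\int f\,d\mu.
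\end{equation}

We use three standard inequalities. Below, $\epsilon_t$ and $\epsilon_{ta}$ are independent uniform signs, $|\cdot|$ is the Euclidean norm, and $\mathcal N(F,\delta)$ is the least size of a $\delta$-net of $F$ contained in $F$.
\begin{itemize}
\item \emph{Dudley} \cite[Section 8.1]{vershynin}. If $0\in F\subset\R^q$ and $|x|\leq\eta$ on $F$, then $\E\sup_{x\in F}|\sum_t\epsilon_tx_t|\leq C\int_0^{2\eta}\sqrt{\log\mathcal N(F,\delta)}\,d\delta$, with an absolute constant $C$.
\item \emph{Vector contraction} \cite{maurer}, applied to the maximum function. For a bounded set $F$ of finite arrays, $\E\sup_{x\in F}\sum_t\epsilon_t\max_ax_{ta}\leq\sqrt2\,\E\sup_{x\in F}\sum_{t,a}\epsilon_{ta}x_{ta}$.
\item \emph{Bounded differences} \cite{mcdiarmid}. If a function $f$ of independent variables changes by at most $c_t$ when variable $t$ changes, then $\Pr(f>\E f+x)\leq\exp(-2x^2/\sum_tc_t^2)$ for $x>0$.
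\end{itemize}
We also need the classical volume estimate for ellipsoids.

\begin{lemma}[Entropy of an Ellipsoid]\label{lem:ellipsoid}
Let $\mathcal E$ be a centered ellipsoid in a Euclidean space, with non-increasing semi-axes $\beta_j\leq C_1j^{-p}$, where $p>0$. Then $\log\mathcal N(\mathcal E,2\delta)\leq p(3C_1/\delta)^{1/p}$ for all $\delta>0$.
\end{lemma}
\begin{proof}
Let $J$ be the number of semi-axes larger than $\delta$. If $J=0$, the center is a net. Otherwise, let $\mathcal E_J$ be the section of $\mathcal E$ along its first $J$ axes. Every point of $\mathcal E$ is within $\delta$ of $\mathcal E_J$, so a maximal $\delta$-separated subset of $\mathcal E_J$ is a $2\delta$-net of $\mathcal E$. The open $J$-dimensional balls of radius $\delta/2$ around its points are disjoint and lie in $\frac32\mathcal E_J$. With $x:=(3C_1/\delta)^{1/p}$, comparing volumes bounds its size by $\prod_{j\leq J}(3\beta_j/\delta)\leq(x^J/J!)^p\leq e^{px}$.
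\end{proof}

\begin{theorem}[Uniform Sampling Error]\label{thm:sampling}
Let $H$ be a separable Hilbert space and let $\Phi:\Theta\times A\to H$ be measurable with $\|\Phi\|\leq B$. Put $\psi_w(\theta):=\max_a\langle w,\Phi(\theta,a)\rangle$. For the level-$n$ stratified sample, let
\[
\mathcal D:=\sup_{\|w\|\leq1}\Big|\sum_t\pi^t\psi_w(\theta^t)-\int\psi_w\,d\mu\Big|.
\]
(a) We have $\E\mathcal D\leq8B\sqrt{|A|/n}$.

(b) Let $s\geq0$. Suppose also that, for all $k$ and $a$, $\|\Phi(\theta,a)-\Phi(\theta',a)\|\leq Bk^{-s}$ whenever $\theta,\theta'$ share a cell of $\mathcal P^k$. Then, with $C$ depending only on $s$ and $|A|$, and for all $z>0$,
\[
\E\mathcal D\leq CBn^{-\gamma(s)},\qquad\Pr\big(\mathcal D>\E\mathcal D+3^sB\sqrt z\,n^{-s-1/2}\big)\leq e^{-z}.
\]
\end{theorem}
\begin{proof}
Assume $B=1$ by scaling. All suprema are over the unit ball, and they may be restricted to a countable dense subset. Let $(\tilde\theta^t)_t$ be an independent copy of the sample and put $\Delta_t(w):=\psi_w(\theta^t)-\psi_w(\tilde\theta^t)$. By \eqref{eq:weights}, Jensen's inequality, and the exchangeability of each pair $(\theta^t,\tilde\theta^t)$,
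\begin{equation}\label{eq:sym}
\E\mathcal D\leq\E\sup_w\Big|\sum_t\epsilon_t\pi^t\Delta_t(w)\Big|.
\end{equation}

(a) Separating the two samples costs a factor $2$. Since $\psi_0=0$, removing the absolute value costs another factor $2$. Vector contraction then gives
\[
\E\mathcal D\leq4\sqrt2\,\E\Big\|\sum_{t,a}\epsilon_{ta}\pi^t\Phi(\theta^t,a)\Big\|\leq4\sqrt2\Big(|A|\sum_t(\pi^t)^2\Big)^{1/2}\leq8\sqrt{|A|/n}.
\]

(b) Each $\psi_w$ oscillates by at most $\eta:=(3/n)^s\geq\lfloor n/2\rfloor^{-s}$ on each sampling cell. Moving $\theta^t$ within its cell therefore changes $\mathcal D$ by at most $\pi^t\eta$. Since $\sum_t(\pi^t\eta)^2\leq2\eta^2/n$, the tail bound follows. For $s=0$ the bound on the mean is (a), so let $s>0$.

Fix both samples. Put $x_t(w):=\sqrt{n/2}\,\pi^t\Delta_t(w)$ and $F:=\{x(w):\|w\|\leq1\}$. Then $0\in F$, and $|x(w)|^2\leq\sum_t\pi^t\Delta_t(w)^2\leq\eta^2$. Let $T$ be the linear map from $H$ to a Euclidean space whose coordinates are
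\[
\sqrt{2\pi^t}\,\langle w,\Phi(\theta^t,a)\rangle\quad\text{and}\quad\sqrt{2\pi^t}\,\langle w,\Phi(\tilde\theta^t,a)\rangle\qquad\text{for all }t,a.
\]
The inequality $|\psi_w(\theta)-\psi_{w'}(\theta)|^2\leq\sum_a\langle w-w',\Phi(\theta,a)\rangle^2$ and \eqref{eq:weights} imply
\begin{equation}\label{eq:lip}
|x(w)-x(w')|\leq|Tw-Tw'|.
\end{equation}

We next bound the singular values $\beta_1\geq\beta_2\geq\dots$ of $T$. Its Hilbert--Schmidt norm satisfies $\|T\|_{\rm HS}^2\leq4|A|$. Given $k$, choose a representative in every cell of $\mathcal P^k$. Define $T_k$ like $T$, with each node replaced by the representative of its cell. Then $T_k$ has rank at most $|A|k$, and $\|T-T_k\|_{\rm HS}^2\leq4|A|k^{-2s}$. The truncated singular value decomposition is a best low-rank approximation, so
\[
|A|k\,\beta_{2|A|k}^2\leq\sum_{j>|A|k}\beta_j^2\leq4|A|k^{-2s}.
\]
Together with $\beta_1\leq2\sqrt{|A|}$, this yields $\beta_j\leq C_1j^{-s-1/2}$, where $C_1$ depends only on $s$ and $|A|$.

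The image of the unit ball under $T$ is an ellipsoid with semi-axes $\beta_j$. By \eqref{eq:lip}, each net of this ellipsoid gives a net of $F$ with the same radius and no more points. Lemma \ref{lem:ellipsoid} thus gives $\log\mathcal N(F,\delta)\leq C\delta^{-2/(2s+1)}$ for every realization of the samples. By \eqref{eq:sym} and Dudley's inequality,
\[
\E\mathcal D\leq Cn^{-1/2}\int_0^{2\eta}\delta^{-1/(2s+1)}d\delta\leq C'n^{-1/2}\eta^{2s/(2s+1)}\leq C''n^{-1/2-2s^2/(2s+1)}.
\]
The integral converges because $s>0$, and the last exponent is $-\gamma(s)$ by \eqref{eq:gamma}.
\end{proof}

\section{Discretization and Rate of Convergence}
Let $\Gamma$ have order $s$. For each player $i$, independently, take the level-$n$ stratified sample of $(\Theta_i,\mu_i)$ based on the partitions of Definition \ref{def:order}. Let $\Gamma^n$ be the resulting finite game of Section \ref{sec:hilbert}. It has at most $n$ types per player. Samples at different levels may be coupled in any way.

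Following \cite{mw}, the \emph{distributional form} of a strategy is a joint law on $\Theta_i\times A_i$. For $\sigma_i\in\Sigma_i$, it is $\sigma_i(a_i|\theta_i)\mu_i(d\theta_i)$. For $\hat\sigma_i\in\hat\Sigma_i$, it places mass $\pi_i^t\hat\sigma_i(a_i|t)$ at $(\theta_i^t,a_i)$ for each $t$ and $a_i$. Weak convergence of strategies refers to these laws.

\begin{theorem}[Rate of Convergence under Stratified Discretization]\label{thm:main}
Let $\Gamma$ have order $s\geq0$ with constant $\Lambda$. There are random variables $\varepsilon_n$ and a constant $C$, depending only on $s$, $N$, and $|A|$, such that for all $n\geq2$ and $z>0$,
\begin{equation}\label{eq:main}
\E\varepsilon_n\leq C\Lambda n^{-\gamma(s)},\qquad\Pr\Big(\varepsilon_n>C\Lambda\big(n^{-\gamma(s)}+\sqrt z\,n^{-s-1/2}\big)\Big)\leq Ne^{-z},
\end{equation}
and the following statements hold.
\begin{enumerate}
\item Every lift of every BNE of $\Gamma^n$ is an $\varepsilon_n$-BNE of $\Gamma$, and lifting changes each expected utility by at most $\varepsilon_n$.
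\item For every BNE of $\Gamma$, there is an $\varepsilon_n$-BNE of $\Gamma^n$ whose expected utilities differ from it by at most $\varepsilon_n$.
\item If $s>0$, then $\varepsilon_n=O(n^{-\gamma(s)})$ almost surely.
\item Let the type spaces be compact metric spaces. Almost surely, every sequence $(\hat\sigma^n)$ of BNE of the games $\Gamma^n$ has a weakly convergent subsequence, and each subsequential limit is a BNE of $\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\varepsilon_n:=4ND$. This is measurable, since $H_i$ is separable and does not depend on where the nodes fall. Statements 1 and 2 follow from Lemma \ref{lem:transfer}.

The map $\Phi_i$ depends only on the samples of the other players. Conditionally on them, it satisfies the hypotheses of Theorem \ref{thm:sampling}(b) with
\begin{equation}\label{eq:B}
B:=2\Lambda\big(N|A|2^{N-1}\big)^{1/2},
\end{equation}
and $D_i$ is the corresponding $\mathcal D$ by \eqref{eq:Di}. Summing over the players and taking a union bound gives \eqref{eq:main}. If $s>0$, then $\gamma(s)<s+1/2$. Statement 3 follows by taking $z=2\log n$ and applying the Borel--Cantelli lemma.

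For statement 4, choose a countable dense subset of $C(\Theta_i\times A_i)$ for each $i$. List all these functions as $f_1,f_2,\dots$, and view them as functions of $(\theta,a)$. Given $q$, append $f_1,\dots,f_q$ to the list $u_1,\dots,u_N$, so that the index $l$ in Section \ref{sec:hilbert} ranges over $[N+q]$. Lemma \ref{lem:transfer} and its proof remain valid for the longer list. Denote the corresponding value of $D$ by $D^{n,q}$. The list is bounded, so Theorem \ref{thm:sampling}(b) applies with $s=0$ and the same partitions. By the Borel--Cantelli lemma, almost surely $D^{n,q}\to0$ for every $q$.

Fix such an outcome and choose $q_n\to\infty$ slowly enough that $D^{n,q_n}\to0$. Let $\hat\sigma^n$ be any BNE of $\Gamma^n$, and let $\sigma^n$ be a lift of it with respect to the list of length $N+q_n$. Lemma \ref{lem:transfer} shows that $R(\sigma^n)\to0$. It also shows that, for each $q$, the difference between the integrals of $f_q$ under $\sigma^n$ and $\hat\sigma^n$ tends to zero.

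By compactness, $(\hat\sigma^n)$ has a weakly convergent subsequence. Along any such subsequence, $(\sigma^n)$ has the same limit. The $i$-th component of the limit therefore has type marginal $\mu_i$. By the Radon--Nikodym theorem, it is the distributional form of some $\sigma_i\in\Sigma_i$.

Each $U_i$ is weakly continuous on $\Sigma$, by the argument of \cite{mw}. Indeed, for continuous $u_i^a$ this follows from weak convergence of product measures. In general, continuous functions are dense in $L^1(\mu)$, and replacing $u_i^a$ by $v_i^a$ changes $U_i$ by at most $\sum_a\|u_i^a-v_i^a\|_{L^1(\mu)}$, uniformly on $\Sigma$. We may thus pass to the limit in $U_i(\tau_i,\sigma_{-i}^n)\leq U_i(\sigma^n)+R(\sigma^n)$ for each $\tau_i\in\Sigma_i$. This gives $R(\sigma)=0$.
\end{proof}

Finite games have equilibria, so statement 4 includes existence. If $\Theta_i=[0,1]$ and $\mu_i$ is Lebesgue measure, the limit has no atoms, and the distribution functions of the strategies converge at every point along the subsequence. This is the conclusion of \cite[Theorem 3]{hz}, here for stratified nodes and bounded measurable weighted utilities.

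The lift cannot be replaced by an extension that is constant on cells. Suppose that a player receives $a\,g(\theta_i)$ for $a=\pm1$, where $g$ has mean zero on every cell. Every such extension then has regret $\int|g|\,d\mu_i$, which can be of order $n^{-s}$.

\subsection{Optimality of the Rate}
With two players, player $1$ can solve $\Gamma^n$ and lift the solution while knowing the utilities only at the nodes of player $2$. We compare this procedure with every method that uses the same amount of information.

\begin{definition}[$n$-Type Scheme]
An $n$-type scheme for a class of two-player games is given the type spaces, the prior, and the partitions. It queries at most $n$ types $\theta_2$, one after another. Each query returns the entire functions $u_l^a(\cdot,\theta_2)$ for all $l$ and $a$. The scheme then outputs $\sigma_1\in\Sigma_1$. Queries and output may depend measurably on earlier answers and on a random seed. The scheme is deterministic if it uses no seed. Its loss is $\inf_{\sigma_2\in\Sigma_2}R(\sigma_1,\sigma_2)$.
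\end{definition}

The next lemma is a known Kashin-type statement \cite{kashin}. We derive the form we need from Theorem \ref{thm:sampling}(a). We use the bound $\E|\sum_h\epsilon_hw_h|\geq|w|/\sqrt3$, which follows from H\"older's inequality because the fourth moment of the sum is at most $3|w|^4$.

\begin{lemma}[A Sign Matrix]\label{lem:kashin}
If $k'\geq1024k$, there are $W_1,\dots,W_{k'}\in\{\pm1\}^k$ such that the set $\{\frac1{k'}\sum_jp_jW_j:p\in[-1,1]^{k'}\}$ contains the centered Euclidean ball of radius $1/4$.
\end{lemma}
\begin{proof}
Apply Theorem \ref{thm:sampling}(a) to the uniform measure on $\{\pm1\}^k$, with trivial partitions, $n=2k'$, $A=\{\pm1\}$, $\Phi(\theta,a)=a\theta$, and $B=\sqrt k$. The sample consists of $k'$ equally weighted points, and some realization $(W_j)$ has $\mathcal D\leq8\sqrt{k/k'}\leq1/4$. For all $w$, it satisfies $\frac1{k'}\sum_j|\langle w,W_j\rangle|\geq(1/\sqrt3-1/4)|w|\geq|w|/4$. The left side is the support function of the convex set in the statement.
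\end{proof}

\begin{theorem}[Matching Lower Bounds]\label{thm:lower}
Consider two-player zero-sum games with two actions per player and $b=1$, in either of the following settings.
\begin{enumerate}
\item[(a)] The types are uniform on $[0,1]$, and the games have order $s\geq0$ with constant $1$.
\item[(b)] The type spaces are $[0,1]^d$, and $\mu_1,\mu_2$ have continuous positive densities, which may depend on $n$. The utilities are continuous, bounded by $1$, and $\alpha$-H\"older with constant $1$, where $0\leq\alpha\leq1$. Here $s:=\alpha/d$.
\end{enumerate}
There is $c>0$, depending only on $s$ in (a) and on $(\alpha,d)$ in (b), with the following property. For every $n\geq1$, there is a finite family of such games with a common prior and common partitions, on which every $n$-type scheme has worst-case expected loss at least $cn^{-\gamma(s)}$. Every deterministic $n$-type scheme has worst-case loss at least $cn^{-s}$ on the same family.
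\end{theorem}
\begin{proof}
\emph{Construction.} Set $d=1$ in case (a). Constants below do not depend on $n$. Put
\[
r:=\big\lceil n^{2s/((2s+1)d)}\big\rceil,\quad k:=r^d,\quad k':=(1024r)^d,\quad L:=\big\lceil(16n/k)^{1/d}\big\rceil^d,\quad M:=kL.
\]
Then $n^{2s/(2s+1)}\leq k\leq2^dn^{2s/(2s+1)}$ and $16n\leq M\leq Cn$. Let $\kappa:=c_1k^{-s}$ and $\delta:=c_2n^{-s}$, where $c_1>0$ and then $c_2>0$ are chosen small. Since $k^{s+1/2}\leq Cn^s$, we can ensure that
\begin{equation}\label{eq:reach}
\delta\sqrt k\leq2^{-d}\kappa/4.
\end{equation}

Partition $\Theta_1$ into congruent cubes $I_j$, $j\in[k']$, and $\Theta_2$ into congruent cubes $Q_h$, $h\in[k]$. In case (a), partition each $Q_h$ into congruent cubes $Q_{ht}$, $t\in[L]$, and let $\phi_Q$ be the indicator of $Q$. In case (b), obtain the $Q_{ht}$ by partitioning the cube that is concentric with $Q_h$ and has half its side, and let
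\[
\phi_Q(\theta):=\min\big\{1,\;4\operatorname{dist}_\infty(\theta,\R^d\setminus Q)/\operatorname{side}(Q)\big\}.
\]
This function vanishes outside the interior of $Q$ and equals $1$ on the concentric cube of half the side. Let $\mu_1$ be uniform in both cases, and take $W$ from Lemma \ref{lem:kashin}. The players choose $x,y\in\{\pm1\}$. For each $\xi\in\{\pm1\}^{k\times L}$, define
\[
u_2^{x,y}(\theta)=-u_1^{x,y}(\theta):=y\Big(\delta\sum_{h,t}\xi_{ht}\phi_{Q_{ht}}(\theta_2)+x\kappa\sum_{j,h}W_{jh}\phi_{I_j}(\theta_1)\phi_{Q_h}(\theta_2)\Big).
\]

\emph{Regularity.} The utilities are bounded by $\delta+\kappa\leq1$. In case (a), suppose that $q$ cells are allowed. For player $1$, use the trivial partition if $q<k'$ and $\{I_j\}$ otherwise. The oscillations are at most $2\kappa$ and $0$. For player $2$, use the trivial partition if $q<k$, $\{Q_h\}$ if $k\leq q<M$, and $\{Q_{ht}\}$ if $q\geq M$. The oscillations are at most $2(\kappa+\delta)$, $2\delta$, and $0$. Each bound is at most $2q^{-s}$ when $c_1,c_2$ are small.

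In case (b), consider a combination of the $\phi_Q$ over non-overlapping cubes of side $\rho$, with coefficients in $[-1,1]$. It is bounded by $1$ and is $(4/\rho)$-Lipschitz, so its $\alpha$-H\"older constant is at most $4\rho^{-\alpha}$. The H\"older constant of the utilities is therefore at most $8\delta M^s+4\kappa(k^s+(k')^s)\leq C(c_1+c_2)\leq1$.

\emph{Reduction to a finite problem.} For $\sigma_1\in\Sigma_1$ with mean action $\bar x(\theta_1)$, put
\[
z_h(\sigma_1):=\kappa\sum_jW_{jh}\int\phi_{I_j}\bar x\,d\mu_1\in[-\kappa,\kappa].
\]
The integrals $\int\phi_{I_j}d\mu_1$ are equal and are at least $2^{-d}/k'$. By Lemma \ref{lem:kashin} and \eqref{eq:reach}, every $z\in[-\delta,\delta]^k$ is attained by a strategy that is constant on each $I_j$. The best-response utility of player $2$ against $\sigma_1$ is $V_\xi(z(\sigma_1))$, where
\[
V_\xi(z):=\int\Big|\delta\sum_{h,t}\xi_{ht}\phi_{Q_{ht}}+\sum_hz_h\phi_{Q_h}\Big|\,d\mu_2.
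\]
In case (a), this equals $F_\xi(z):=M^{-1}\sum_{h,t}|\delta\xi_{ht}+z_h|$. In case (b), equality would hold if $\mu_2$ were uniform on the centers of the $Q_{ht}$. For fixed $n$, the integrands are uniformly bounded and uniformly Lipschitz over all $\xi$ and all $z\in[-\kappa,\kappa]^k$. We can thus choose $\mu_2$ with a continuous positive density, concentrated near these centers, so that $|V_\xi(z)-F_\xi(z)|\leq\delta/(16\sqrt L)$ for all such $\xi$ and $z$.

If $(\sigma_1,\sigma_2)$ has regret $\varepsilon$, the zero-sum property gives, for every $\sigma_1'$,
\[
V_\xi(z(\sigma_1))\leq U_2(\sigma_1,\sigma_2)+\varepsilon\leq U_2(\sigma_1',\sigma_2)+2\varepsilon\leq V_\xi(z(\sigma_1'))+2\varepsilon.
\]
Write $z:=z(\sigma_1)$ for the output of the scheme, and let $F_\xi^*$ be the minimum of $F_\xi$ on $[-\delta,\delta]^k$. Then
\begin{equation}\label{eq:loss}
\text{loss}\geq\frac12\Big(F_\xi(z)-F_\xi^*-\frac{\delta}{8\sqrt L}\Big).
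\end{equation}
Let $\tilde z_h$ be the point of $[-\delta,\delta]$ nearest to $z_h$. The identity $|\delta\xi_{ht}+z_h|=\max\{\delta,|z_h|\}+\xi_{ht}\tilde z_h$ gives
\begin{equation}\label{eq:F}
F_\xi(z)\geq\delta+\frac1M\sum_{h,t}\xi_{ht}\tilde z_h,\qquad F_\xi^*=\delta-\frac\delta M\sum_h\Big|\sum_t\xi_{ht}\Big|.
\end{equation}
The answer to a query depends on at most one sign $\xi_{ht}$, whose index is determined by the queried type. We may assume that the query reveals this sign.

\emph{Randomized schemes.} Draw $\xi$ uniformly and fix the seed. Let $S_h$ be the sum of the revealed signs with first index $h$, each counted once. A newly revealed sign is uniform given the past, so it increases $\sum_hS_h^2$ by $1$ in conditional expectation. Hence $\E\sum_hS_h^2\leq n$ and $\E\sum_h|S_h|\leq\sqrt{kn}$. Given the revealed signs, $z$ is fixed and the other signs have mean zero. By \eqref{eq:F} and $M=kL\geq16n$,
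\[
\E F_\xi(z)\geq\delta-\frac{\delta\sqrt{kn}}M\geq\delta-\frac\delta{4\sqrt L},\qquad\E F_\xi^*\leq\delta-\frac\delta{\sqrt{3L}}.
\]
By \eqref{eq:loss}, the loss averaged over $\xi$ and the seed is at least
\[
\frac\delta{10\sqrt L}=\frac\delta{10}\sqrt{\frac kM}\geq c\,n^{-s+s/(2s+1)-1/2}=c\,n^{-\gamma(s)}.
\]
Some $\xi$ has at least this expected loss.

\emph{Deterministic schemes.} Let every revealed sign be $+1$, which determines the output $z$. For each $h$, give all unrevealed $\xi_{ht}$ one common sign whose product with $z_h$ is non-negative. At most $n$ signs were revealed, so \eqref{eq:F} gives $F_\xi(z)\geq\delta-\delta n/M$ and $F_\xi^*\leq2\delta n/M$. By \eqref{eq:loss}, the loss is at least $\frac\delta2(1-\frac3{16}-\frac18)\geq\delta/4$.
\end{proof}

The deterministic bound is also attained. Take one node in each cell of $\mathcal P_i^n$ of positive mass, weighted by that mass. Then $D_i\leq Bn^{-s}$ by \eqref{eq:Di}, and Lemma \ref{lem:transfer} applies. In both settings of Theorem \ref{thm:lower}, the optimal worst-case loss is therefore of order $n^{-s}$ without randomization and $n^{-\gamma(s)}$ with it.

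\subsection{Algorithm to Compute the Lifted $\varepsilon$-BNE}
An exact lift involves integrals over the player's own type. Algorithm \ref{alg} avoids them by a sampled version of Blackwell's rule \cite{blackwell}. Write $\Psi_i:=P_i\Phi_i$. Each vector $\Psi_i(\theta_i,a_i)$ has at most $N|A|n^{N-1}$ coordinates, and each coordinate is a single utility value. Ties are broken in a fixed order, and the finite equilibrium is selected measurably.

\begin{algorithm}[h]
\textbf{Input} the game $\Gamma$ with its partitions, a level $n\geq2$, and a number of rounds $K$\;
Draw the stratified samples and find any BNE $\hat\sigma$ of $\Gamma^n$\;
\For{each player $i$}{
Set $y:=\sum_{t,a_i}\pi_i^t\hat\sigma_i(a_i|t)\Psi_i(\theta_i^t,a_i)$ and $g_0:=0$\;
\For{$k=1,\dots,K$}{
Define the rule $a^k(\theta_i):=\arg\min_{a_i}\langle g_{k-1},\Psi_i(\theta_i,a_i)\rangle$\;
Draw $\zeta_k\sim\mu_i$ independently, and set $Y_k:=\Psi_i(\zeta_k,a^k(\zeta_k))$ and $g_k:=g_{k-1}+Y_k-y$\;
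}
Set $\sigma_i(a_i|\theta_i):=\frac1K\#\{k:a^k(\theta_i)=a_i\}$\;
}
\textbf{Output} $\sigma$, with each $\sigma_i$ stored through its vectors $g_0,\dots,g_{K-1}$.
\caption{Stratified discretization with sampled lifting\label{alg}}
\end{algorithm}

\begin{proposition}[Finite-Step Guarantee]
If $\Gamma$ has order $s$ with constant $\Lambda$, the output of Algorithm \ref{alg} satisfies $\E R(\sigma)\leq C\Lambda(n^{-\gamma(s)}+K^{-1/2})$, where $C$ depends only on $s$, $N$, and $|A|$.
\end{proposition}
\begin{proof}
Condition on the stratified samples and on $\hat\sigma$, and fix a player $i$. With $B$ from \eqref{eq:B}, we have $\|Y_k\|\leq B$ and $\|y\|\leq B$. The conditional mean of $Y_k$ given the earlier rounds is $y_k:=\int\Psi_i(\theta_i,a^k(\theta_i))\,d\mu_i$, which minimizes $\langle g_{k-1},\cdot\rangle$ over $P_iZ_i$. The point $y=P_im_i(\hat\sigma_i)$ is within $D_i$ of this set, so $\langle g_{k-1},y_k-y\rangle\leq D_i\|g_{k-1}\|$. Thus $v_k:=(\E\|g_k\|^2)^{1/2}$ satisfies
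\[
v_k^2\leq v_{k-1}^2+2D_iv_{k-1}+4B^2\leq(v_{k-1}+D_i)^2+4B^2,
\]
and induction gives $v_k\leq kD_i+2B\sqrt k$. Moreover,
\[
P_im_i(\sigma_i)-y=\frac{g_K}K+\frac1K\sum_{k=1}^K(y_k-Y_k).
\]
The summands are martingale differences with second moments at most $B^2$. In the notation of Lemma \ref{lem:transfer}, the conditional mean of $e_i$ is therefore at most $D_i+3B/\sqrt K$. Lemma \ref{lem:transfer}(a) and \eqref{eq:main} complete the proof.
\end{proof}

For two players, the computation of $\sigma_1$ in Algorithm \ref{alg} is an $n$-type scheme for every $K$, and $K=\lceil n^{2\gamma(s)}\rceil$ attains the rate in Theorem \ref{thm:lower}. For fixed $s$, $N$, $|A|$, and $\Lambda$, expected regret $\varepsilon$ is reached by solving one finite game with $n=O(\varepsilon^{-1/\gamma(s)})$ types per player and making $O(\varepsilon^{-2}n^{N-1})$ further utility evaluations. For Lipschitz weighted utilities and scalar types, the finite game has $O(\varepsilon^{-6/7})$ types per player, while a deterministic scheme needs order $\varepsilon^{-1}$ in the worst case.

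\begin{thebibliography}{99}
\bibitem{bakhvalov} N. S. Bakhvalov. On the approximate calculation of multiple integrals. \emph{J. Complexity}, 31:502--516, 2015. Russian original, 1959.
\bibitem{balder} E. J. Balder. Generalized equilibrium results for games with incomplete information. \emph{Math. Oper. Res.}, 13:265--276, 1988.
\bibitem{bfo} M. Bichler, M. Fichtl, and M. Oberlechner. Computing Bayes Nash equilibrium strategies in auction games via simultaneous online dual averaging. arXiv:2208.02036.
\bibitem{blackwell} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6:1--8, 1956.
\bibitem{bl} J. Bourgain and J. Lindenstrauss. Distribution of points on spheres and approximation by zonotopes. \emph{Israel J. Math.}, 64:25--31, 1988.
\bibitem{blm} J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. \emph{Acta Math.}, 162:73--141, 1989.
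\bibitem{fulin} H. Fu and T. Lin. Learning utilities and equilibria in non-truthful auctions. arXiv:2007.01722.
\bibitem{haber} S. Haber. A modified Monte-Carlo quadrature. \emph{Math. Comp.}, 20:361--368, 1966.
\bibitem{harsanyi} J. C. Harsanyi. Games with incomplete information played by ``Bayesian'' players, Part I. \emph{Management Sci.}, 14:159--182, 1967.
\bibitem{hm} S. Heinrich and P. Math\'e. The Monte Carlo complexity of Fredholm integral equations. \emph{Math. Comp.}, 60:257--278, 1993.
\bibitem{hz} L. Huang and Q. Zhu. Convergence of Bayesian Nash equilibrium in infinite Bayesian games under discretization. arXiv:2102.12059.
\bibitem{kashin} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41:334--351, 1977.
\bibitem{maurer} A. Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{Algorithmic Learning Theory}, pages 3--17, 2016.
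\bibitem{mcdiarmid} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.
\bibitem{mw} P. R. Milgrom and R. J. Weber. Distributional strategies for games with incomplete information. \emph{Math. Oper. Res.}, 10:619--632, 1985.
\bibitem{po} F. Parise and A. Ozdaglar. Graphon games: A statistical framework for network games and interventions. arXiv:1802.00080.
\bibitem{rust} J. Rust. Using randomization to break the curse of dimensionality. \emph{Econometrica}, 65:487--516, 1997.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{zch} H. Zhang, G. Chen, and Y. Hong. Distributed algorithm for continuous-type Bayesian Nash equilibrium in subnetwork zero-sum games. arXiv:2209.06391.
\bibitem{zcq} H. Zhang, G. Chen, and H. Qin. Bayesian Nash equilibrium seeking for distributed incomplete-information aggregative games. arXiv:2301.04376.
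\end{thebibliography}

\end{document}
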